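# A short proof of the flagged upper bounds on quantum communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum capacity of a channel is the best rate at which many uses of it can carry qubits reliably. Wang bounded this rate by giving the receiver an extra system, a flag, and applying the theory of approximate degradability to the enlarged channel. Similar bounds hold for the private capacity and the one-way distillable entanglement. In this paper, we derive all three bounds, for finite-dimensional systems, from one entropy inequality and one telescoping sum. The inequality is a one-sided form of a bound of Shirokov, and we prove it in a few lines from strong subadditivity. We start from the standard regularized formulas for the three rates and assume no continuity or additivity theorem. In particular, the Fannes–Audenaert inequality used in earlier proofs of the channel bounds is not needed, and its contribution to the error term disappears.

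## I. Introduction

A basic question about a noisy channel $\mathcal N$ is how much quantum information it can carry. The Lloyd–Shor–Devetak theorem [1] expresses the answer as

$$
Q(\mathcal N)=\lim_{n\to\infty}\frac1n Q^{(1)}(\mathcal N^{\otimes n}),\qquad 
Q^{(1)}(\mathcal N)=\max_\rho\big[H(\mathcal N(\rho))-H(\mathcal N^c(\rho))\big],\tag{1}
$$

where $H$ is the von Neumann entropy and $\mathcal N^c$ is the channel to the environment. The limit cannot be dropped in general [2]. It can be dropped for degradable channels, whose receiver is able to simulate the environment [3].

Two lines of work turn this special case into upper bounds for other channels. The first allows the simulation to be imperfect and pays for the error [4, 5]. The second gives the receiver side information that makes the channel degradable [6, 7]. Wang [8] combined the two and obtained improved bounds for the depolarizing channel, among others.

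Wang's general result [8, Proposition 2] is as follows. Write $\mathcal N=\sum_j\mathcal N_j$ with completely positive maps $\mathcal N_j$, choose flag states $\sigma_j$, and set $\widehat{\mathcal N}(\cdot)=\sum_j\mathcal N_j(\cdot)\otimes\sigma_j$. Let $\varepsilon$ be the degradability parameter of $\widehat{\mathcal N}$ and $d_E$ the dimension of its environment. Then

$$
Q(\mathcal N)\le\inf_{\{\sigma_j\}}\Big[Q^{(1)}(\widehat{\mathcal N})+\varepsilon\log(d_E-1)+h(\varepsilon)+2\varepsilon\log d_E+g(\varepsilon)\Big],\tag{2}
$$

where $h$ is the binary entropy and $g(t)=(1+t)\,h\big(t/(1+t)\big)$.

The substance of (2), and of its analogue for states, lies in two theorems quoted in [8], namely [4, Theorem 3.4] and [5, Theorem 2.12]. The shortest route that we know to the former is that of Hirche, Rouzé and Stilck França [9] and Hirche and Leditzky [10]. It reduces the problem to comparing what the receiver and the environment know about a reference system $R$. The comparison is then made with two separate continuity theorems: the Fannes–Audenaert inequality [11] for $H(E)$, and the Alicki–Fannes–Winter inequality [12] for $H(E|R)$.

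In this paper, we estimate the single quantity $H(R|E)$ instead. This gives a complete proof of (2) in about a page, consisting of Lemma 1 and Proposition 3. The same lemma handles distillation and private communication. For finite-dimensional systems, and with

$$
\delta(\varepsilon):=2\varepsilon\log d_E+g(\varepsilon),\tag{3}
$$

the error terms compare as follows.

| Rate | Error term in [8] | Error term here |
|---|---|---|
| One-way distillable entanglement | $2\delta(\varepsilon)$ | $\delta(\varepsilon)$ |
| Quantum capacity | $\delta(\varepsilon)+\varepsilon\log(d_E-1)+h(\varepsilon)$ | $\delta(\varepsilon)$ |
| Private capacity | $4\delta(\varepsilon)+2\varepsilon\log(d_E-1)+2h(\varepsilon)$ | $\frac32\delta(\varepsilon)$ |

Neither of our two tools is new. Lemma 1 is the equal-marginal case of Shirokov's bound on conditional mutual information [13, Corollary 1], combined with data processing. Its proof is the mixing argument of Alicki, Fannes and Winter [12] as adapted in [13]. The telescoping sum was used for capacities by Leung and Smith [14], and for informationally degradable channels by Cross, Li and Smith [15, Appendix J]. It also appears in [4, 5]. Our contribution is the observation that these two steps suffice for all three bounds.

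## II. Results

### A. Upper bounds on one-way distillable entanglement

We first fix notation. All systems are finite-dimensional, $d_A$ is the dimension of $A$, logarithms are to base two, and identity maps are suppressed. We write

$$
H(R|T)=H(RT)-H(T),\qquad I(R;E|T)=H(R|T)-H(R|TE),\qquad I(A\rangle B)=-H(A|B).
$$

Complementary parts of a pure state have equal entropy. Beyond this, we use three textbook consequences of strong subadditivity [16].

* **(a)** Applying a channel to $T$ cannot decrease $H(R|T)$. This is data processing.
* **(b)** $0\le I(R;E|T)\le 2\log d_E$.
* **(c)** $0\le I(R;C|T)\le H(C)$ if $C$ is classical.

Consider a mixture $\mu=(\xi+t\zeta)/(1+t)$ of two states, with $t\ge0$, and let a bit $C$ record which of them was prepared. Multiplying (c) by $1+t$ gives

$$
0\le(1+t)H(R|T)_\mu-H(R|T)_\xi-tH(R|T)_\zeta\le g(t).\tag{4}
$$

The following lemma says that if $B$ can nearly simulate $E$, then $B$ is nearly as informative as $E$.

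**Lemma 1 (Exchange inequality).** *Let $\omega_{RTBE}$ be a state and let $\mathcal D_{B\to E}$ be a channel with $\frac12\|\omega_{RTE}-\mathcal D(\omega_{RTB})\|_1\le\varepsilon$. Then*

$$
H(R|TB)_\omega-H(R|TE)_\omega\le\delta(\varepsilon).\tag{5}
$$

*When $T$ is trivial, this reads*

$$
H(RB)_\omega-H(RE)_\omega\le H(B)_\omega-H(E)_\omega+\delta(\varepsilon).\tag{6}
$$

**Proof.** Put $\tau=\omega_{RTE}$, $\sigma=\mathcal D(\omega_{RTB})$ and $K(\xi)=H(R|TE)_\xi$. By (a), $H(R|TB)_\omega\le K(\sigma)$, so it suffices to bound $K(\sigma)-K(\tau)$. We may assume that $t:=\frac12\|\tau-\sigma\|_1$ is positive.

The positive and negative parts of $\tau-\sigma$ have the form $t\Delta_+$ and $t\Delta_-$ with states $\Delta_\pm$. Thus

$$
\sigma+t\Delta_+=\tau+t\Delta_-=:(1+t)\mu .\tag{7}
$$

Apply (4), conditioned on $TE$, to each of these two decompositions of $\mu$:

$$
K(\sigma)+tK(\Delta_+)\le(1+t)K(\mu)\le K(\tau)+tK(\Delta_-)+g(t).
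$$

The states $\sigma$ and $\tau$ have the same marginal on $RT$. By (7), so do $\Delta_+$ and $\Delta_-$, and hence $K(\Delta_-)-K(\Delta_+)=I(R;E|T)_{\Delta_+}-I(R;E|T)_{\Delta_-}$. Now (b) gives

$$
K(\sigma)-K(\tau)\le t\,I(R;E|T)_{\Delta_+}+g(t)\le\delta(t)\le\delta(\varepsilon),\tag{8}
$$

where the last step holds because $\delta$ is increasing. ∎

From now on, $F$ is the extra system given to Bob and $\widehat B=BF$. On $n$ copies, we exchange $E$ for $\widehat B$ one position at a time. Let

$$
S_i=\widehat B_1\cdots\widehat B_{i-1}E_{i+1}\cdots E_n .
$$

As collections of systems, $S_1E_1=E^n$, $S_i\widehat B_i=S_{i+1}E_{i+1}$ and $S_n\widehat B_n=\widehat B^n$. Therefore any real function $f$ of such collections satisfies

$$
f(\widehat B^n)-f(E^n)=\sum_{i=1}^n\big[f(S_i\widehat B_i)-f(S_iE_i)\big].\tag{9}
$$

Our first application is to entanglement distillation. By the Devetak–Winter theorem [17], the one-way distillable entanglement is

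$$
E_{D,\to}(\rho_{AB})=\lim_{n\to\infty}\frac1n\sup_\Pi I(A'\rangle B')_{\Pi(\rho^{\otimes n})},\tag{10}
$$

where $\Pi:A^nB^n\to A'B'$ ranges over local operations with classical communication from Alice to Bob. For a state $\rho_{A\widehat B}$ with purification $\phi_{A\widehat BE}$, the degradability parameter [5] is

$$
\eta(\rho)_{A|\widehat B}=\min_{\mathcal D}\tfrac12\big\|\phi_{AE}-\mathcal D(\phi_{A\widehat B})\big\|_1,
$$

where $\mathcal D$ ranges over channels from $\widehat B$ to $E$.

**Proposition 2 (Extension bound for states).** *Let $\rho_{ABF}$ be any extension of $\rho_{AB}$, with purifying system $E$, and let $\varepsilon=\eta(\rho)_{A|BF}$. Then*

$$
E_{D,\to}(\rho_{AB})\le I(A\rangle BF)_\rho+2\varepsilon\log d_E+g(\varepsilon).\tag{11}
$$

**Proof.** Fix $n$ and $\Pi$. We may assume that each outcome $m$ of Alice's instrument has a single Kraus operator $L_m$, since she can also send the Kraus index and Bob can ignore it. Set

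$$
\omega_{MA'\widehat B^nE^n}=\sum_m|m\rangle\langle m|_M\otimes L_m\phi^{\otimes n}L_m^\dagger .
$$

Bob obtains $B'$ by a channel acting on $M\widehat B^n$, and $\omega$ is pure conditioned on each value of $M$. Hence

$$
I(A'\rangle B')\le I(A'\rangle M\widehat B^n)_\omega=H(M\widehat B^n)-H(ME^n).
$$

The marginal of $\omega$ on $MS_i\widehat B_iE_i$ arises from the $i$th copy of $\phi$ by a channel $\mathcal G_i:A_i\to MS_i$. This channel prepares the other copies, applies the instrument, and discards the unwanted systems. It leaves the state of $\widehat B_iE_i$ unchanged and cannot increase trace distance. So (6) applies with $R=MS_i$, and (9) gives

$$
H(M\widehat B^n)-H(ME^n)=\sum_i\big[H(MS_i\widehat B_i)-H(MS_iE_i)\big]
\le n\big[H(\widehat B)_\phi-H(E)_\phi+\delta(\varepsilon)\big].
$$

Since $H(\widehat B)_\phi-H(E)_\phi=I(A\rangle BF)_\rho$, the claim follows from (10). ∎

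Given a decomposition $\rho_{AB}=\sum_j\tau^j_{AB}$ into positive operators, take $\rho_{ABF}=\sum_j\tau_{AB}^j\otimes\sigma_F^j$ and optimize over the flag states. This gives the general state bound of [8], and its two-flag case [8, Proposition 1], with the error term halved.

### B. Application to the depolarizing channel

The qubit depolarizing channel $\mathcal N_p(\rho)=(1-p)\rho+p\operatorname{Tr}(\rho)I/2$ has Choi state $(1-p)\Phi+pI/4$, where $\Phi$ is the standard Bell state. Its quantum capacity equals the one-way distillable entanglement of this state [18]. Following [8], set $|\psi_\alpha\rangle=\sqrt\alpha|0\rangle+\sqrt{1-\alpha}|1\rangle$ and

$$
\rho^\alpha_{ABF}=(1-p)\Phi\otimes|\psi_\alpha\rangle\langle\psi_\alpha|+\tfrac p4 I\otimes|0\rangle\langle0| .
$$

For $0\le p\le1$, Proposition 2 yields

$$
Q(\mathcal N_p)\le\inf_{0\le\alpha\le1}\Big[I(A\rangle BF)_{\rho^\alpha}+\delta\big(\eta(\rho^\alpha)_{A|BF}\big)\Big].\tag{12}
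$$

The bound in [8] is the same expression with $2\delta$ in place of $\delta$, so it follows from (12). We do not repeat its numerical evaluation.

### C. Upper bounds on the quantum capacity of a general channel

A channel $\widehat{\mathcal N}_{A\to BF}$ is an *extension* of $\mathcal N_{A\to B}$ if $\operatorname{Tr}_F\circ\,\widehat{\mathcal N}=\mathcal N$. Fix an isometric dilation $V:A\to\widehat BE$ of $\widehat{\mathcal N}$, and let $\widehat{\mathcal N}^c(\cdot)=\operatorname{Tr}_{\widehat B}V(\cdot)V^\dagger$. The degradability parameter [4] is

$$
\eta(\widehat{\mathcal N})=\min_{\mathcal D}\tfrac12\big\|\widehat{\mathcal N}^c-\mathcal D\circ\widehat{\mathcal N}\big\|_\diamond ,
$$

where $\mathcal D$ again ranges over channels from $\widehat B$ to $E$.

By the definition of the diamond norm, every state of the form $V\nu_{RTA}V^\dagger$ satisfies the hypothesis of Lemma 1 with $\varepsilon=\eta(\widehat{\mathcal N})$. In particular, on any output of $V^{\otimes n}$ the lemma applies to the pair $\widehat B_i,E_i$, with $R$ and $T$ any disjoint collections of the remaining systems.

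**Proposition 3 (Extension bound for channels).** *Let $\widehat{\mathcal N}$ be any extension of $\mathcal N$, with environment $E$, and let $\varepsilon=\eta(\widehat{\mathcal N})$. Then*

$$
Q(\mathcal N)\le Q(\widehat{\mathcal N})\le Q^{(1)}(\widehat{\mathcal N})+2\varepsilon\log d_E+g(\varepsilon).\tag{13}
$$

**Proof.** The coherent information of an input to $\mathcal N^{\otimes n}$ is $-H(R|B^n)$, where $R$ purifies the input. By (a), it is at most $-H(R|B^nF^n)$. Together with (1), this proves the first inequality.

For the second, apply $V^{\otimes n}$ to an arbitrary input. By (9), and by (6) with $R=S_i$,

$$
\begin{aligned}
H(\widehat B^n)-H(E^n)&=\sum_i\big[H(S_i\widehat B_i)-H(S_iE_i)\big]\\
&\le\sum_i\big[H(\widehat B_i)-H(E_i)+\delta(\varepsilon)\big]
\le n\big[Q^{(1)}(\widehat{\mathcal N})+\delta(\varepsilon)\big].
\end{aligned}\tag{14}
$$

Maximize over the input and use (1). ∎

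**Corollary 4 (Wang's flag bound).** *Inequality (2) holds for every decomposition $\mathcal N=\sum_j\mathcal N_j$ into completely positive maps. It remains true with the terms $\varepsilon\log(d_E-1)+h(\varepsilon)$ deleted.*

**Proof.** For every choice of flag states, $\sum_j\mathcal N_j(\cdot)\otimes\sigma_j$ is an extension of $\mathcal N$, so (13) applies. The deleted terms are nonnegative for $d_E\ge2$. For $d_E=1$ we have $\varepsilon=0$, and they are read as zero. ∎

Choosing the two flags $|\psi_\alpha\rangle$ and $|0\rangle$ gives [8, Proposition 3]. Restricting further to $\varepsilon=0$ gives [8, Corollary 4].

**Remark 1.** Mixed flags can make $d_E$ large. Appendix A shows that $d_E$ may be replaced by $\min\{d_A,d_E\}$ in Propositions 2, 3 and 6. This refinement is not needed for the results of [8].

### D. Application to the generalized amplitude damping channel

Let $\mathcal A_y$ be the amplitude damping channel, with Kraus operators $|0\rangle\langle0|+\sqrt{1-y}\,|1\rangle\langle1|$ and $\sqrt y\,|0\rangle\langle1|$. Let $\mathcal X$ denote conjugation by the bit flip. The generalized amplitude damping (GAD) channel and its flagged version are

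$$
\begin{aligned}
\mathcal A_{y,N}&=(1-N)\,\mathcal A_y+N\,\mathcal X\mathcal A_y\mathcal X,\\
\widehat{\mathcal A}_{y,N}&=(1-N)\,\mathcal A_y\otimes|1\rangle\langle1|+N\,\mathcal X\mathcal A_y\mathcal X\otimes|0\rangle\langle0| .
\end{aligned}
$$

The weights are printed as $\sqrt{1-N}$ and $\sqrt N$ in [8], but the Kraus operators given there show that $1-N$ and $N$ are meant. The case $\varepsilon=0$ of our argument recovers [8, Proposition 5].

**Proposition 5.** *For $0<y<1/2$ and $0<N<1$, the capacity of $\widehat{\mathcal A}_{y,N}$ equals its largest coherent information over diagonal inputs, and*

$$
Q(\mathcal A_{y,N})\le Q(\widehat{\mathcal A}_{y,N})=\max_{0\le p\le1}\big[(1-N)\,c_y(1-p)+N\,c_y(p)\big],\tag{15}
$$

*where $c_y(q)=h((1-y)q)-h(yq)$.*

The calculation is in Appendix B.

### E. Upper bounds for private communication

The private capacity is $P(\mathcal N)=\lim_n\frac1nP^{(1)}(\mathcal N^{\otimes n})$ [1, 19]. Here $P^{(1)}$ is the maximum, over input ensembles with classical label $X$, of the mutual information of $X$ with the output minus its mutual information with the environment. This is the only application that needs the system $T$ in Lemma 1.

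**Proposition 6 (Extension bound for the private capacity).** *Under the assumptions of Proposition 3,*

$$
P(\mathcal N)\le Q^{(1)}(\widehat{\mathcal N})+3\varepsilon\log d_E+\tfrac32g(\varepsilon).\tag{16}
$$

**Proof.** The isometry $V$ also dilates $\mathcal N$, with environment $FE$. Take an ensemble $\{p_x,\rho_x\}$ on $A^n$. We use (a) and then split the private information, as in [9, 10]:

$$
\begin{aligned}
I(X;B^n)-I(X;F^nE^n)&\le I(X;\widehat B^n)-I(X;E^n)\\
&=\big[H(\widehat B^n)-H(E^n)\big]+\sum_xp_x\big[H(E^n)_x-H(\widehat B^n)_x\big].
\end{aligned}
$$

The subscript $x$ indicates the input $\rho_x$. The first bracket is at most $n[Q^{(1)}(\widehat{\mathcal N})+\delta(\varepsilon)]$ by (14).

For each $x$, let $R$ purify $\rho_x$, so that the state on $R\widehat B^nE^n$ is pure. By (9), and by (5) with $T=S_i$,

$$
\begin{aligned}
2\big[H(E^n)_x-H(\widehat B^n)_x\big]&=H(R|\widehat B^n)_x-H(R|E^n)_x\\
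&=\sum_i\big[H(R|S_i\widehat B_i)_x-H(R|S_iE_i)_x\big]\le n\delta(\varepsilon).
\end{aligned}
$$

Thus $P^{(1)}(\mathcal N^{\otimes n})\le n[Q^{(1)}(\widehat{\mathcal N})+\frac32\delta(\varepsilon)]$ for every $n$. ∎

Specializing to flagged extensions gives both private-capacity bounds of [8], including the bound with $\varepsilon=0$ that is applied there to the BB84 channel.

## III. Discussions

We have obtained Wang's bounds on distillation, quantum communication and private communication by applying one inequality at each of $n$ positions. Two components of the earlier proofs are absent.

The first is an intermediate quantity. The main proof in [4], the proof in [5], and the refinements in [20, 21] dilate the degrading channel and work with a conditional entropy $U$ of that dilation. They reduce $U$ to a single letter and compare it with the coherent information twice, once on $n$ copies and once on a single copy. Here the degrading channel enters only through Lemma 1.

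The second is a continuity theorem. The arguments that avoid $U$, in [4, Lemma 3.5] and in [9, 10], still estimate $H(E)$ and $H(E|R)$ separately. Written out in full, they contain the mixing argument and, in addition, a proof of the Fannes–Audenaert inequality. Our proof contains the mixing argument once and no other continuity estimate. Although $R$ may be arbitrarily large, its entropy cancels because $\Delta_+$ and $\Delta_-$ have the same marginal on it.

Our improvement concerns bounds expressed through the coherent information. We make no comparison with the bounds of [4, 20, 21] that are expressed through $U$, and we do not claim the best numerical bounds for particular channels. For example, $Q=Q^{(1)}$ has recently been shown for all sufficiently low-noise channels in each fixed dimension [22, 23]. We leave open whether the order $\varepsilon\log(1/\varepsilon)$ in (13) is necessary for general channels.

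## Appendix A: An error term in the input dimension

We prove Remark 1, and may assume $\varepsilon>0$. The first inequality in (8) holds for any $t>0$ and any states $\Delta_\pm$ satisfying (7), since their orthogonality was never used. It therefore suffices to find, in each application of Lemma 1, such states with $t=\varepsilon$ and $I(R;E|T)_{\Delta_+}\le2\log d_A$. Let $\mathcal D$ be an optimal degrading channel.

For states, write $\phi_{AE}-\mathcal D(\phi_{A\widehat B})=\varepsilon(\Gamma_+-\Gamma_-)$ with states $\Gamma_\pm$, and take $\Delta_\pm=\mathcal G_i(\Gamma_\pm)$. By data processing and (b),

$$
I(MS_i;E_i)_{\Delta_+}\le I(A;E)_{\Gamma_+}\le2\log d_A .
$$

For channels, let $J$ be the unnormalized Choi matrix of $\widehat{\mathcal N}^c-\mathcal D\circ\widehat{\mathcal N}$. Watrous's semidefinite program for a difference of channels [24] states that

$$
\varepsilon=\min\{\lambda:\ Z\ge0,\ Z\ge J,\ \operatorname{Tr}_EZ\le\lambda I_A\}.
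$$

Take an optimal $Z$. After adding $(\varepsilon I_A-\operatorname{Tr}_EZ)\otimes I_E/d_E$, we may assume that $\operatorname{Tr}_EZ=\varepsilon I_A$. Since $\operatorname{Tr}_EJ=0$, the operators $Z/\varepsilon$ and $(Z-J)/\varepsilon$ are Choi matrices of channels $\Lambda_+$ and $\Lambda_-$. This gives the known decomposition (cf. [25])

$$
\widehat{\mathcal N}^c-\mathcal D\circ\widehat{\mathcal N}=\varepsilon(\Lambda_+-\Lambda_-).
$$

For $\omega=V\nu_{RTA}V^\dagger$, take $\Delta_\pm=\Lambda_\pm(\nu)$. By (a) and (b), $I(R;E|T)_{\Delta_+}\le I(R;A|T)_\nu\le2\log d_A$. ∎

## Appendix B: Proof of the bound for the GAD channel

As in [8], we use degradability and phase covariance; for amplitude damping these arguments go back to [26]. The complement of $\mathcal A_y$ is $\mathcal A_{1-y}$. Since the flags are orthogonal, a complement of the flagged channel is

$$
\widehat{\mathcal A}^{\,c}_{y,N}=(1-N)\,\mathcal A_{1-y}\otimes|1\rangle\langle1|+N\,\mathcal A_{1-y}\mathcal X\otimes|0\rangle\langle0| .
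$$

For $z=(1-2y)/(1-y)\in[0,1]$ we have $\mathcal A_z\mathcal A_y=\mathcal A_{1-y}$. Bob can therefore simulate the environment exactly: he reads and keeps the flag, applies $\mathcal X$ if it is $0$, and then applies $\mathcal A_z$. So $\varepsilon=0$. Product inputs show that $Q\ge Q^{(1)}$, and Proposition 3 now gives

$$
Q(\mathcal A_{y,N})\le Q(\widehat{\mathcal A}_{y,N})=Q^{(1)}(\widehat{\mathcal A}_{y,N}).
$$

Write $I_c(\rho)=H(\widehat B)-H(E)$ for the input $\rho$. Conjugating the input by the phase flip $\sigma_Z$ conjugates both outputs by unitaries, so $I_c(\sigma_Z\rho\sigma_Z)=I_c(\rho)$. Let $R$ be a uniform classical bit that selects $\rho$ or $\sigma_Z\rho\sigma_Z$. Then (6), with $\varepsilon=0$, reads

$$
I_c(\rho)\le I_c\big(\tfrac12(\rho+\sigma_Z\rho\sigma_Z)\big).
$$

Hence diagonal inputs suffice. For $\rho=p|0\rangle\langle0|+(1-p)|1\rangle\langle1|$, the flag entropy $h(N)$ cancels between the two outputs, leaving $I_c(\rho)=(1-N)c_y(1-p)+Nc_y(p)$. This proves (15). ∎
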